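\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Law}{\mathcal L}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title{Split Conformal Prediction Is Universal for Individual Treatment Effects in Nested Trials with Finite-Valued Outcomes,\\ at Training Size of Order $\min(N,n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction intervals for individual treatment effects (ITEs) are assembled from separate predictions of the two potential outcomes, and they are often wide. We ask whether any other valid method could do better. Consider a randomized trial of about $n$ patients nested in a cohort of $N$, with known selection probabilities of bounded ratio, arbitrary covariates, and an outcome taking $q$ values. We prove that every ITE prediction set that is valid for all exchangeable cohorts can be reproduced, at the same level and up to any fixed total variation error, by a split conformal procedure using $O\{\min(N\log^2q,\,n^2\log q)\}$ participants. A single learner does this for all i.i.d.\ laws whose covariates have a density with respect to a fixed measure, and the constant does not depend on the covariate space. The learner comes from a minimax argument and need not be computationally efficient. A construction based on a Bell inequality shows that order $\min(N,n^2)\log q$ participants can be necessary, so the order is exact for fixed $q$. When the trial is a fixed fraction of the cohort and $q$ is fixed, short ITE intervals valid under exchangeability therefore require that both potential outcomes be predictable from a constant multiple of the trial size. Assuming i.i.d.\ sampling instead of exchangeability can reduce the required sample size to its square root.
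\end{abstract}

\section{Introduction}

Randomized controlled trials identify the distribution of the outcome under each treatment, but never reveal both outcomes for the same patient. A statement about the individual treatment effect (ITE), $Y^1-Y^0$, must therefore allow for unknown dependence between the two. \citet{rodriguez} study this problem for a trial nested in a cohort from the target population. They pair doubly robust learners of the conditional average treatment effect (CATE) with the weighted conformal intervals of \citet{lei}. In their simulations, the ``naive'' intervals, which contrast two arm-specific intervals, are conservative, and the narrower ``inexact'' intervals undercover. In their case study the intervals are wide.

This leaves a basic question open. Is the width a defect of the conformal construction, or would every valid method suffer from it? The question is natural in their setting. A DR-Learner can estimate a simple CATE well even when the outcome regressions are hard to learn, as with the omics data that a trial may collect. The naive interval is short only if each outcome can be predicted. One would like an ITE interval that avoids outcome prediction, as the DR-Learner does.

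Earlier literature does not settle this. For an observable label, every symmetric procedure valid under exchangeability is a conformal procedure, and assuming independent and identically distributed (i.i.d.) data allows only limited gains \citep{nouretdinov,vovkuniv}; see also \citet{tbr}. The argument treats the test label as one more observation, which is not possible for an ITE. The dual bounds of \citet{ji} are valid for any fitted outcome model and sharp when that model is accurate, but this does not say what other methods can do when no accurate model can be learned. There is reason to expect that they can do more. Under distributional assumptions, predictability can be estimated from samples far too small to learn a predictor \citep{kong}. Distribution-free inference on a regression function is possible when the number of covariate values is almost the square of the sample size \citep{leebarber}. General conversions of tests of predictability into learners lose a polynomial factor in the sample size \citep{vadhan,kothari}.

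Here we answer the question for finite-valued outcomes and known selection probabilities of bounded ratio, with no model for the outcomes. For a fixed number of outcome values, any procedure valid for exchangeable cohorts can be matched by split conformal prediction with order $\min(N,n^2)$ participants, where $n$ is the trial size and $N$ the cohort size. This order cannot be improved. The term $n^2$ follows from the known method of conditioning away correlations \citep{montanari,raghavendra}. The main contribution is the bound that is linear in $N$. It rests on a recoupling lemma, which changes the dependence between each patient's potential outcomes while leaving the law of all observable data exactly unchanged.

Section~\ref{sec:setup} defines the two notions of validity that we compare. Section~\ref{sec:main} states the universality theorem and its converse. Section~\ref{sec:ext} draws consequences for outcome prediction and for randomization-based confidence bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Web Appendices.

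\section{Estimands and validity}
\label{sec:setup}

\subsection{Set-up and notation}

A unit is a triple $V=(X,Y^0,Y^1)$. The covariates $X$ take values in a standard Borel space $\mathcal X$. Following \citet{rodriguez}, $X_S$ denotes the covariates that drive participation and $X_\tau$ those on which a prediction may depend. The part $W=X_S\cup X_\tau$ is recorded for the whole cohort, and any remaining covariates are recorded only in the trial. The choice $X_\tau=X$ is allowed.

A \emph{study} consists of the records $O_i=(W_i,S_i,S_iX_i,S_iA_i,S_iY_i)$ of the cohort members $V_1,\dots,V_N$. Here $S_i$ indicates participation, $A_i$ is the treatment, and $Y_i=Y_i^{A_i}$. The target is the ITE of a further unit $V_{N+1}$. We assume the following throughout.

\begin{assumption}[Design]\label{ass:design}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item \textbf{Finite outcomes.} The potential outcomes lie in a known set $\mathcal Y\subset\mathbb R$ with $q\ge2$ elements.
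\item \textbf{Known selection.} Given the units, the $S_i$ are independent Bernoulli variables with means $\omega(X_{S,i})$. The function $\omega$ is known and takes values in $[\bar\omega/\kappa,\bar\omega]$, where $\bar\omega\le1\le\kappa$ and $n:=N\bar\omega\ge1$.
\item \textbf{Randomization.} The $A_i$ are fair coin flips, independent of each other and of everything else.
\end{enumerate}
\end{assumption}

The expected trial size thus lies between $n/\kappa$ and $n$. Logarithms are natural.

\subsection{Validity}

A \emph{procedure} maps a study, and possibly independent randomness, measurably to a loss function $\widehat\ell:\mathcal X\times\mathcal Y^2\to[0,1]$. The main case is a prediction set $\widehat C$, for which
\[
\widehat\ell(x,y_0,y_1)=\I\{y_1-y_0\notin\widehat C(x_\tau)\}.
\]
General losses are needed only in Section~\ref{sec:bounds}.

\begin{definition}[Validity]
A procedure is \emph{cohort-valid} at level $\alpha\in(0,1)$ if $\E\,\widehat\ell(V_{N+1})\le\alpha$ whenever $V_1,\dots,V_{N+1}$ are exchangeable. It is \emph{i.i.d.-valid} if this holds whenever they are i.i.d.
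\end{definition}

Cohort validity is the design-based guarantee. It is equivalent to validity for every fixed population of $N+1$ units listed in random order, and it implies i.i.d.\ validity. It is also the guarantee that weighted conformal prediction provides when the weights are known \citep{tibshirani,lei}.

We compare the efficiency of procedures under i.i.d.\ sampling from a law $P$. Fix any $\sigma$-finite measure on $\mathcal X$, and let $\mathcal P$ be the set of all laws of $V$ under which $X$ has a density with respect to it. If $\mathcal X$ is countable, counting measure gives every law.

\section{Matching an Arbitrary Valid Procedure}
\label{sec:main}

\subsection{Certified rules}

Conformal methods for ITEs bound the miscoverage by a sum of two terms, each involving only one potential outcome. The following definition isolates this feature. It is the dual feasibility condition of \citet{ji}, applied to miscoverage.

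\begin{definition}[Certified rule]
A \emph{learner} maps training data to a randomized set $C(\cdot)$ and \emph{scores} $u_0,u_1:\mathcal X\times\mathcal Y\to[0,1]$ such that, for all $x,y_0,y_1$,
\begin{equation}\label{eq:cert}
u_0(x,y_0)+u_1(x,y_1)\ \ge\ \Pp\{y_1-y_0\notin C(x_\tau)\mid\text{training data}\}.
\end{equation}
Its rule is \emph{certified at level $\alpha$} under $P$ if $\E_P\{u_0(X,Y^0)+u_1(X,Y^1)\}\le\alpha$ for a new unit from $P$.
\end{definition}

For example, suppose that $E_0(x)$ and $E_1(x)$ are prediction sets for the two outcomes, each with miscoverage at most $\alpha/2$, and that $C(x_\tau)$ contains their difference. Then $u_a(x,y)=\I\{y\notin E_a(x)\}$ certifies $C$ at level $\alpha$. This covers the naive procedure with any regression method and any form of conformal calibration, once the calibration sample is counted as training data.

Training data will consist of independent copies of the study and of \emph{representative participants}, meaning triples $(X,A,Y^A)$ whose unit is drawn from $P$ itself. These are obtained by retaining each participant with probability $\bar\omega/\{\kappa\,\omega(X_S)\}$, so each costs at most $\kappa$ participants on average. The \emph{training size} $n_{\rm tr}$ is the expected total number of participants enrolled.

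\subsection{Universality}

Run a procedure on $J$ independent studies, and let $\bar\ell$ be the average of the resulting losses. For a prediction set, $\bar\ell$ is the right-hand side of eq.~\eqref{eq:cert} for the rule that reports one of the $J$ sets at random. Under every $P$, this rule has exactly the distribution of the original set. The theorem shows that it can always be certified, whatever argument was used to prove that the original set is valid.

\begin{theorem}[Universality of certified rules]\label{thm:main}
Let Assumption~\ref{ass:design} hold, let $\eps\in(0,1)$, and put $J=\lceil16\eps^{-2}\log q\rceil$. For every procedure that is valid at level $\alpha$ in either sense, there is a map from training data, which include the $J$ studies defining $\bar\ell$, to scores $u_0,u_1$ with values in $[0,1]$ such that
\[
u_0(x,y_0)+u_1(x,y_1)\ge\bar\ell(x,y_0,y_1)\quad\text{for all }x,y_0,y_1,
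\]
and
\[
\sup_{P\in\mathcal P}\E_P\{u_0(X,Y^0)+u_1(X,Y^1)\}\le\alpha+\eps .
\]
For an absolute constant $C_0$, the training size can be taken to satisfy
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item $n_{\rm tr}\le C_0\kappa\,\eps^{-5}N\log^2q$ if the procedure is cohort-valid;
\item $n_{\rm tr}\le C_0\kappa\,\eps^{-2}n^2\log q$ if the procedure is i.i.d.-valid.
\end{enumerate}
Both bounds apply to a cohort-valid procedure.
\end{theorem}

The proof is in Web Appendices~\ref{app:lemma} and~\ref{app:main}. By the minimax theorem, it suffices to treat a Bayesian learner. If that learner cannot certify the rule, then its predictive laws for $Y^0$ and $Y^1$ have a coupling under which the rule undercovers. We must then build a cohort with this coupling that the procedure cannot distinguish from real data.

Drawing the outcomes independently from the predictive laws gives part~(b). With a smaller training set, real outcomes retain weak correlations that the procedure may detect. For part~(a) we preserve all of these correlations exactly. Each patient's pair of outcomes is hidden at a random position in a short list, and one arm of the list is shifted by one place. The lists leak information about other patients, but the leak is small when the cohort is a sparse subsequence of a larger pool. Related ideas appear in \citet{austin}, who approximates weakly correlated laws by mixtures of product laws in transportation distance, and in \citet{blanc}, who use subsampling at polynomial cost to remove an adversary's adaptivity. An approximation in transportation distance would not suffice here, because the procedure is arbitrary.

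\subsection{Calibration}

Scores give a split conformal procedure as follows. Take $r$ further representative participants and compute
\begin{equation}\label{eq:lambda}
\widehat\lambda=\frac{2}{\alpha(r+1)}\Big\{1+\sum_{i=1}^r u_{A_i}(X_i,Y_i)\Big\}.
\end{equation}
Let $\widetilde C$ be the learned set $C$ with probability $\min(1,1/\widehat\lambda)$, and the whole range of possible effects otherwise. This combines conformal e-prediction \citep{vovke} with a randomized Markov inequality \citep{ramdas}. The scores may use trial-only covariates, while $\widetilde C$ requires only $X_\tau$ for the new patient.

\begin{corollary}[Universality of split conformal prediction]\label{cor:split}
For any learner, $\widetilde C$ has miscoverage at most $\alpha$ whenever the calibration units and the new unit are exchangeable given the training data.

Moreover, let $\widehat C$ be any prediction set that is cohort-valid at level $\alpha$, and let $\gamma\in(0,1)$. There are a learner and an $r$ such that, under every $P\in\mathcal P$, the sets $\widetilde C$ and $\widehat C$ can be coupled to coincide with probability at least $1-\gamma$. Training and calibration together enroll, on average, at most
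\[
C_{\alpha,\gamma}\,\kappa\min(N\log^2q,\ n^2\log q)
\]
participants, where $C_{\alpha,\gamma}$ depends only on $\alpha$ and $\gamma$. If $\widehat C$ is only i.i.d.-valid, the same holds with $n^2\log q$ in place of the minimum.
\end{corollary}

Since the sets themselves are matched, so is every bounded measure of their usefulness, including length and the probability of excluding zero.

\subsection{Sharpness}

\begin{theorem}[Lower bound on the training size]\label{thm:lower}
For each $\alpha\in(0,1)$ there are $c_\alpha,n_\alpha>0$ with the following property. Let $N\ge n\ge n_\alpha$, let $\omega\equiv n/N$, let $q\ge2$ be a power of two, and let $\eta\in(0,1/3)$. There are a finite $\mathcal X$, a set $\mathcal Y\subset[0,1]$ with $q$ elements, and a finite family $\mathcal P_0$ of laws such that:
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item Some prediction interval is cohort-valid at level $\alpha$, uses only the participants' records, and equals $[-\eta,\eta]$ almost surely under every $P\in\mathcal P_0$.
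\item If a rule $C$ with training size $n_{\rm tr}$ is certified at level $\alpha'$ under every $P\in\mathcal P_0$, then, even when $X_\tau=X$, some $P\in\mathcal P_0$ satisfies
\[
\Pp_P\{C(X_\tau)\subset(-1+2\eta,\,1-2\eta)\}\le\alpha'+\frac{n_{\rm tr}}{c_\alpha\min(N,n^2)\log q}.
\]
\end{enumerate}
For $q=2$ one may also take $\eta=0$ and $\mathcal Y=\{0,1\}$.
\end{theorem}

For fixed $q$ and $\kappa$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case training size to be of order $\min(N,n^2)$. They also agree in their dependence on $q$ when $N\ge n^2$. Since $q$ can be taken arbitrarily large, no bound in terms of $N$ and $n$ alone holds for unrestricted real outcomes.

The construction (Web Appendix~\ref{app:lower}) makes the trailing digits of the outcomes satisfy the parity constraint behind the Bell inequality of \citet{chsh}. Two patients who both respond to treatment cannot meet this constraint under all four assignments, yet the constraint reveals nothing about the leading digit at an unseen covariate value. See \citet{robins} for the connection between Bell inequalities and potential outcomes.

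Together, the two theorems separate the notions of validity.

\begin{corollary}[The price of exchangeability]\label{cor:price}
Let $\mathcal Y=\{0,1\}$, $\omega\equiv1$ and $\alpha,\gamma\in(0,1)$. For every large integer $n_0$ there are a finite covariate space and a finite family of laws with the following properties. An i.i.d.-valid set of level $\alpha$, based on $2n_0$ patients, equals $\{0\}$ with probability at least $1-1/n_0$ under every law in the family. Every cohort-valid set of level $\alpha$ based on at most $c_{\alpha,\gamma}n_0^2$ patients, for a constant $c_{\alpha,\gamma}>0$, equals $\{0\}$ with probability at most $\alpha+\gamma$ under some law in the family.
\end{corollary}

By Corollary~\ref{cor:split}, the gap for binary outcomes is never more than quadratic.

\section{Consequences for Other Inferential Targets}
\label{sec:ext}

\subsection{Prediction of the potential outcomes}

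Thresholding the scores gives prediction sets for each arm. Hence the naive procedure, with a suitable learner, is itself universal up to a doubling of the level.

\begin{corollary}[Short ITE sets imply predictable outcomes]\label{cor:naive}
Let $\widehat C$ be valid at level $\alpha$ in either sense. From the corresponding training data in Theorem~\ref{thm:main}, one can construct each of the following, with the stated properties holding under every $P\in\mathcal P$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item Randomized sets $E_0(X),E_1(X)$ whose miscoverage probabilities for $Y^0,Y^1$ sum to at most $2(\alpha+\eps)$, and such that, for every real $\delta$,
\[
\Pp\{\delta\in E_1(X)-E_0(X)\}\le\Pp\{\delta\in\widehat C(X_\tau)\}.
\]
\item If $\widehat C$ is always an interval, intervals $I_0(X),I_1(X)$ that contain $Y^0,Y^1$ simultaneously with probability at least $1-8(\alpha+\eps)$, and whose lengths satisfy
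\[
\E\{|I_0(X)|+|I_1(X)|\}\le2\,\E|\widehat C(X_\tau)|.
\]
\end{enumerate}
\end{corollary}

A simple CATE therefore cannot compensate for outcomes that are hard to learn.

\begin{example}
Let $\omega$ be constant, $X\sim\mathcal N(0,I_p)$ and $Y^0=Y^1=\I(\vartheta^\top X>0)$. There is no noise, and every ITE is zero. Suppose that $N=o(p)$. Then every cohort-valid set satisfies
\[
\tfrac12\big[\Pp\{1\notin\widehat C(X_\tau)\}+\Pp\{-1\notin\widehat C(X_\tau)\}\big]\le\alpha+o(1),
\]
on average over $\vartheta\sim\mathcal N(0,I_p)$. Asymptotically, it rules out benefit or harm no more often than a rule that ignores the data.
\end{example}

\subsection{Randomization-based confidence bounds}
\label{sec:bounds}

Randomization inference gives finite-population bounds on quantities such as the fraction of patients harmed \citep{caughey,duli}. Theorem~\ref{thm:main} shows that the dual bounds of \citet{ji}, with a suitable learner, match all such bounds.

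\begin{corollary}[Universality of dual bounds]\label{cor:dual}
Let $g:\mathcal X\times\mathcal Y^2\to[0,1]$ be measurable, and let $\delta\in(0,1)$. Suppose that a statistic $\widehat\theta\in[0,1]$ satisfies $\Pp\{N^{-1}\sum_{i\le N}g(V_i)\le\widehat\theta\}\ge1-\delta$ for every fixed cohort. With either training size in Theorem~\ref{thm:main}, one can learn functions $v_0,v_1$ such that $v_0(x,y_0)+v_1(x,y_1)\ge g(x,y_0,y_1)$ everywhere and
\[
\E_P\{v_0(X,Y^0)+v_1(X,Y^1)\}\le\E_P\widehat\theta+\delta+2\eps\qquad\text{for all }P\in\mathcal P.
\]
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main}(a) requires of the study only that it reads at most one potential outcome per unit. That part, and the corresponding bound in Corollary~\ref{cor:dual}, therefore also hold for studies that use matching, rerandomization or response-adaptive allocation. The $J$ copies then follow the same design, and the representative participants are still randomized by fair coins.
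\end{remark}

\section{Discussion}
\label{sec:disc}

For outcomes with a fixed number of values, we have determined how much any valid method of ITE prediction can gain over split conformal prediction. Measured by the number of participants, the largest possible gain is a factor of order $\min(N/n,\,n)$. When the trial is a fixed fraction of the cohort, this factor is bounded, whatever the dimension of the covariates. In that regime, a method that keeps the conformal guarantee can save at most a constant factor over the best choice of learner. Larger savings are possible when the cohort is much larger than the trial, or when i.i.d.\ sampling is assumed.

The results are information-theoretic. The learner depends on the procedure being matched, and we give no efficient algorithm for it. The constants are large and have not been optimized, so the theorems do not rank methods at a given practical sample size. Selection probabilities are assumed known, whereas \citet{rodriguez} estimate them. Finally, when $N$ is much smaller than $n^2$, our upper and lower bounds differ by a factor of up to $\log q$. We do not know which is correct.

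\begin{thebibliography}{99}
\bibitem[Austin(2020)]{austin} T.~Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 56, 2020.
\bibitem[Blanc and Valiant(2025)]{blanc} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.
\bibitem[Caughey et~al.(2023)]{caughey} D.~Caughey, A.~Dafoe, X.~Li and L.~Miratrix. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B}, 85, 2023.
\bibitem[Clauser et~al.(1969)]{chsh} J.~F. Clauser, M.~A. Horne, A.~Shimony and R.~A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.}, 23, 1969.
\bibitem[Du and Li(2026)]{duli} J.~Du and X.~Li. Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607, 2026.
\bibitem[Ji et~al.(2023)]{ji} W.~Ji, L.~Lei and A.~Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
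\bibitem[Kong and Valiant(2018)]{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Kothari and Livni(2018)]{kothari} P.~K. Kothari and R.~Livni. Improper learning by refuting. In \emph{ITCS}, 2018.
\bibitem[Lee and Barber(2021)]{leebarber} Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In \emph{NeurIPS}, 2021.
\bibitem[Lei and Cand\`es(2021)]{lei} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 83, 2021.
\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem[Nouretdinov et~al.(2003)]{nouretdinov} I.~Nouretdinov, V.~V'yugin and A.~Gammerman. Transductive confidence machine is universal. In \emph{ALT}, 2003.
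\bibitem[Raghavendra and Tan(2012)]{raghavendra} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[Ramdas and Manole(2023)]{ramdas} A.~Ramdas and T.~Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.
\bibitem[Robins et~al.(2015)]{robins} J.~M. Robins, T.~J. VanderWeele and R.~D. Gill. A proof of Bell's inequality in quantum mechanics using causal interactions. \emph{Scand. J. Stat.}, 42, 2015.
\bibitem[Rodriguez et~al.(2026)]{rodriguez} V.~Rodriguez, B.~Lehmann and K.~Diaz-Ordaz. DR-Learners for generalizing CATEs from a randomized controlled trial. arXiv:2610.25405, 2026.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Tibshirani et~al.(2019)]{tibshirani} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. In \emph{NeurIPS}, 2019.
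\bibitem[Tibshirani et~al.(2026)]{tbr} R.~J. Tibshirani, R.~F. Barber and A.~Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.
\bibitem[Vadhan(2017)]{vadhan} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.
\bibitem[Vovk(2025a)]{vovkuniv} V.~Vovk. Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254, 2025a.
\bibitem[Vovk(2025b)]{vovke} V.~Vovk. Conformal e-prediction. \emph{Pattern Recognition}, 2025b.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Web Appendices\end{center}

\noindent We write $\Law(\cdot\mid\cdot)$ for a conditional law, $\TV$ for total variation distance, $H$ for entropy and $I$ for mutual information. For a law $\nu$ on $\mathcal Y^2$, the marginals are $\nu^0,\nu^1$, and $\langle\nu,c\rangle$ is the integral of a function $c$. For finite-valued $\xi$, the inequalities of Pinsker and Jensen give
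\begin{equation}\label{eq:pinsker}
\E\,\TV\{\Law(\xi\mid Z,Z'),\Law(\xi\mid Z)\}\le\sqrt{I(\xi;Z'\mid Z)/2}.
\end{equation}

\section{The Recoupling Lemma}
\label{app:lemma}

\begin{lemma}[Recoupling]\label{lem:rec}
Let $R,K,k$ be positive integers. Let $\xi_t=(\xi_t^0,\xi_t^1)$, for $1\le t\le RK$, be random elements of $\mathcal Y^2$, and let $Z$ be a further random element. Their joint law is arbitrary. Let $\bar\nu_t$ be laws on $\mathcal Y^2$ that are measurable functions of $Z$, and put
\[
e=\max_t\sum_{a=0}^1\E\,\TV\{\Law(\xi_t^a\mid Z,\xi_{>t}),\bar\nu_t^a\}.
\]
There are non-random indices $t_1<\dots<t_R$ and, on an extended probability space, a random element $\beta$ and pairs $\widetilde\xi_1,\dots,\widetilde\xi_R\in\mathcal Y^2$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item Given $(Z,\beta)$, the variables $(\xi_{t_j},\widetilde\xi_j)$ are independent over $j$, and $\widetilde\xi_j^a$ has the same conditional law as $\xi_{t_j}^a$ for each $j$ and $a$.
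\item The new pairs satisfy
\[
\frac1R\sum_{j=1}^R\E\,\TV\big\{\Law(\widetilde\xi_j\mid Z,(\xi_{t_i})_{i\ne j}),\ \bar\nu_{t_j}\big\}\le\frac1k+2\sqrt{\frac{k\log q}{K}}+e .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.} For $j=1,\dots,R$ in turn, we define an index $t_j$, a list $\beta_j\in(\mathcal Y^2)^k$ and a position $L_j\in\{1,\dots,k\}$. Let $t_j$ minimize the number $I(\xi_t;\beta_{<j}\mid Z,\xi_{>t})$ over $(j-1)K<t\le jK$, and call the minimum $\iota_j$. Put
\[
F_j=(Z,\xi_{>t_j},\beta_{<j}),\qquad \rho_j=\Law(\xi_{t_j}\mid F_j).
\]
Pass coordinate $a$ of a draw from $\bar\nu_{t_j}$ through a maximal coupling of $\bar\nu_{t_j}^a$ with $\rho_j^a$, for $a=0,1$. The resulting law $\nu_j$ is a measurable function of $F_j$, has the same marginals as $\rho_j$, and satisfies
\begin{equation}\label{eq:glue}
\TV(\nu_j,\bar\nu_{t_j})\le\sum_a\TV(\rho_j^a,\bar\nu_{t_j}^a).
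\end{equation}

Let $Q_j$ be the law of the list $((y_l^0,y_l^1))_{l\le k}$ generated by the Markov chain
\[
y_1^0\to y_1^1\to y_2^0\to y_2^1\to\dots\to y_k^0\to y_k^1 .
\]
The chain starts from $\rho_j^0$. Steps from arm $0$ to arm $1$ use the conditional law under $\rho_j$, and steps from arm $1$ to arm $0$ use the conditional law under $\nu_j$. Because the marginals agree, under $Q_j$
\begin{equation}\label{eq:chain}
(y_l^0,y_l^1)\sim\rho_j\quad(l\le k),\qquad (y_{l+1}^0,y_l^1)\sim\nu_j\quad(l<k).
\end{equation}

Using fresh randomness, draw $(\beta_j,L_j)$ from $Q_j\otimes\mathrm{Unif}\{1,\dots,k\}$, conditioned on the entry of $\beta_j$ at position $L_j$ being $\xi_{t_j}$. Without this conditioning, that entry has law $\rho_j$, which is also the law of $\xi_{t_j}$ given $F_j$. The draw is therefore almost surely well defined, and
\begin{equation}\label{eq:list}
\Law(\beta_j,L_j\mid F_j)=Q_j\otimes\mathrm{Unif}\{1,\dots,k\}.
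\end{equation}
Writing $(y_l^0,y_l^1)$ for the entries of $\beta_j$, we have $\xi_{t_j}=(y^0_{L_j},y^1_{L_j})$. Define
\[
\widetilde\xi_j=(y^0_{L_j+1},\,y^1_{L_j}),\qquad\text{where } y^0_{k+1}:=y^0_1,
\]
and let $\beta=(\beta_1,\dots,\beta_R)$.

\textbf{Step 2: the positions are independent.} Let $G_j=(Z,\xi_{>t_j},\beta_{\le j})$, with $t_0=0$. We show by induction that $L_{\le j}$ is uniform on $\{1,\dots,k\}^j$ and independent of $G_j$. Suppose this holds for $j-1$. The pair $(\beta_j,L_j)$ is generated from fresh randomness and $(F_j,\xi_{t_j})$, which is a function of $G_{j-1}$. Hence
\begin{equation}\label{eq:indep}
L_{<j}\ \text{is independent of}\ (G_{j-1},\beta_j,L_j).
\end{equation}
By eq.~\eqref{eq:list}, $L_j$ is uniform and independent of $(F_j,\beta_j)=G_j$. Together with eq.~\eqref{eq:indep}, this completes the induction.

Thus, given $(Z,\beta)$, the positions are independent and uniform. Both $\xi_{t_j}$ and $\widetilde\xi_j$ are functions of $(\beta_j,L_j)$. For each $a$, both $\xi_{t_j}^a$ and $\widetilde\xi_j^a$ are uniformly chosen entries of the arm-$a$ column of $\beta_j$. This proves~(i).

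\textbf{Step 3: the lists leak little information.} Let $\Phi_j=I(\xi_{>jK};\beta_{\le j}\mid Z)$, so that $\Phi_0=\Phi_R=0$. By the chain rule,
\begin{align*}
\Phi_{j-1}&=I(\xi_{>jK};\beta_{<j}\mid Z)+\sum_{(j-1)K<t\le jK}I(\xi_t;\beta_{<j}\mid Z,\xi_{>t})\\
&\ge\Phi_j-2k\log q+K\iota_j ,
\end{align*}
where we used that $\beta_j$ takes at most $q^{2k}$ values. Summing over $j$ gives
\begin{equation}\label{eq:leak}
\frac1R\sum_j\iota_j\le\frac{2k\log q}{K}.
\end{equation}

\textbf{Step 4: proof of (ii).} The variables $Z$ and $(\xi_{t_i})_{i\ne j}$ are functions of $(F_j,L_{<j})$. Indeed, the pairs with $i>j$ are part of $F_j$, and those with $i<j$ are determined by $(\beta_i,L_i)$. By eqs.~\eqref{eq:list} and~\eqref{eq:indep}, the law of $(\beta_j,L_j)$ given $(F_j,L_{<j})$ is still $Q_j\otimes\mathrm{Unif}\{1,\dots,k\}$. By eq.~\eqref{eq:chain}, the corresponding law of $\widetilde\xi_j$ is a mixture that gives weight $1-1/k$ to $\nu_j$.

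Since $\bar\nu_{t_j}$ is a function of $Z$, convexity of total variation bounds the $j$th term in~(ii) by $1/k+\E\,\TV(\nu_j,\bar\nu_{t_j})$. By eq.~\eqref{eq:glue}, the triangle inequality and eq.~\eqref{eq:pinsker},
\[
\E\,\TV(\nu_j,\bar\nu_{t_j})\le2\sqrt{\iota_j/2}+e .
\]
Averaging over $j$, and applying Jensen's inequality and eq.~\eqref{eq:leak}, proves~(ii).
\end{proof}

\section{Proof of the Universality Theorem}
\label{app:main}

\subsection{Reduction to a Bayesian problem}

In each part of Theorem~\ref{thm:main}, the training data will consist of fixed numbers of studies and representative participants. They include the first $J$ studies and the randomness that the procedure uses on them, so they determine $\bar\ell$.

Let $P_*$ be a law under which $X$ has a strictly positive density and $(Y^0,Y^1)$ is uniform and independent of $X$. Every $P\in\mathcal P$ is absolutely continuous with respect to $P_*$. Hence the joint law of the training data and a new $X$ under $P$ has a density with respect to the same law under $P_*$, which we denote by $\mu$.

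Regard a score map as an element of $L^\infty(\mu)^{2q}$. The maps that take values in $[0,1]$ and dominate $\bar\ell$ almost everywhere form a convex, weak-$*$ compact set. For a finitely supported prior $\Pi$ on $\mathcal P$, the average of $\E_P\{u_0(X,Y^0)+u_1(X,Y^1)\}$ under $\Pi$ is affine and weak-$*$ continuous in the map. It is also affine in $\Pi$ and continuous in total variation.

The minimax theorem of \citet{sion} allows the minimum and supremum to be exchanged for a function that is affine and continuous in each argument, on a compact convex set times a convex set. It therefore suffices to find, for each such $\Pi$, a score map whose average is at most $\alpha+\eps$. Setting both scores of the resulting minimax map to $1$ on a $\mu$-null set makes the constraints hold everywhere.

Fix $\Pi$. From now on $P\sim\Pi$, and all samples are independent given $P$. Let $D$ be a part of the training data that determines $\bar\ell$. We choose it below, in a way that may depend on $\Pi$. For a new unit, let
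\[
\bar\rho^a(\cdot\mid x,D)=\Law(Y^a\mid X=x,D),
\]
and let $\bar\nu(\cdot\mid x,D)$ be a coupling of these two laws that maximizes the integral of $\bar\ell(x,\cdot)$.

By linear programming duality, this maximum equals the minimum of $\langle\bar\rho^0,u_0\rangle+\langle\bar\rho^1,u_1\rangle$ over pairs with $u_0(y_0)+u_1(y_1)\ge\bar\ell(x,y_0,y_1)$. The minimizer can be taken in $[0,1]$: shift a constant between the two functions so that $\min u_0=0$, which forces $u_1\ge0$, and then truncate both at $1$. Solutions of these finite linear programs can be chosen measurably. We obtain scores whose Bayes average is $\E\langle\bar\nu(\cdot\mid X,D),\bar\ell(X,\cdot)\rangle$.

Let $\ell_P=\E_P\widehat\ell$. Given $(P,X)$, each of the $q^2$ values of $\bar\ell(X,\cdot)$ is an average of $J$ independent variables in $[0,1]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E\max_{y_0,y_1}(\bar\ell-\ell_P)(X,y_0,y_1)\le\sqrt{\log q/J}\le\eps/4 .
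\]
It therefore suffices to choose $D$ so that
\begin{equation}\label{eq:goal}
\mathcal R:=\E\langle\bar\nu(\cdot\mid X,D),\ell_P(X,\cdot)\rangle=\E\langle\bar\nu(\cdot\mid X,D),\widehat\ell(X,\cdot)\rangle\le\alpha+3\eps/4,
\end{equation}
where $\widehat\ell$ is computed from a new study.

\subsection{Cohort-valid procedures}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set
\[
k=\lceil4/\eps\rceil,\quad K=\lceil64k\eps^{-2}\log q\rceil,\quad M=(N+1)K,\quad m=\lceil96\eps^{-2}M\log q\rceil .
\]
The training data are the $J$ studies and representative participants $T_1,\dots,T_m$. The training size is at most $Jn+\kappa m\le C_0\kappa\eps^{-5}N\log^2q$.

\textbf{Step 1: choice of $D$.} Let $D_i$ consist of the $J$ studies, with their procedure randomness, and $T_1,\dots,T_i$. For the analysis, extend the sequence $T_i$ indefinitely. Let $\Gamma$ be a sample of $M$ complete units, with covariates $\Gamma_X$ and pairs of potential outcomes $\Gamma_Y$. For a new representative participant $(X,A,Y)$, put $h_i=H(Y\mid X,A,D_i)$. This sequence is non-increasing and lies in $[0,\log q]$.

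The sample $\Gamma_X$ is distributed as the covariates of $M$ further representative participants, and $(X,A,Y)$ is distributed as $T_{i+1}$. Hence
\begin{align*}
I(Y;\Gamma\mid X,A,D_i)&=I(Y;\Gamma_X\mid X,A,D_i)+I(Y;\Gamma_Y\mid\Gamma_X,X,A,D_i)\\
&\le h_i-h_{i+M}+I(T_{i+1};\Gamma_Y\mid\Gamma_X,D_i).
\end{align*}
Sum over $0\le i<m$. The differences $h_i-h_{i+M}$ contribute at most $M\log q$, because each one-step decrement of $h$ is counted at most $M$ times. By the chain rule, the remaining terms contribute at most $H(\Gamma_Y)\le2M\log q$. We can therefore choose $D=D_i$, for some $i<m$, with
\begin{equation}\label{eq:genie}
\frac12\sum_aI(Y^a;\Gamma\mid X,D)=I(Y;\Gamma\mid X,A,D)\le\frac{3M\log q}{m}.
\end{equation}

\textbf{Step 2: recoupling a pool.} Draw a pool of $M$ units $(X_t,\xi_t)$ from $P$, where $\xi_t$ is the pair of potential outcomes. Apply Lemma~\ref{lem:rec}, with probabilities averaged over $P\sim\Pi$, to
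\[
R=N+1,\qquad Z=(D,X_1,\dots,X_M),\qquad\bar\nu_t=\bar\nu(\cdot\mid X_t,D).
\]
Beyond $(X_t,D)$, the variables $(Z,\xi_{>t})$ involve only the other $M-1$ units. Thus eqs.~\eqref{eq:pinsker} and~\eqref{eq:genie} give
\[
e\le\sum_a\sqrt{I(Y^a;\Gamma\mid X,D)/2}\le\sqrt{6M\log q/m}\le\eps/4 .
\]
Let $\Delta_j$ be the $j$th expectation in Lemma~\ref{lem:rec}(ii). By the choice of $k$ and $K$, the average of the $\Delta_j$ is at most $3\eps/4$.

\textbf{Step 3: use of validity.} List the $N+1$ units $(X_{t_j},\widetilde\xi_j)$ in an independent, uniformly random order. They are then exchangeable. If the study is run on the first $N$, the expected loss on the last is therefore at most $\alpha$.

Condition on the order, and let $j$ be the index placed last. The study reads at most one coordinate of each other pair. By Lemma~\ref{lem:rec}(i), the joint law of the study and the last unit is unchanged if each $\widetilde\xi_i$ with $i\ne j$ is replaced by $\xi_{t_i}$.

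After this replacement, $\widehat\ell$ is a function of $Z$, $(\xi_{t_i})_{i\ne j}$ and independent randomness. By the definition of $\Delta_j$, the expected loss is at least
\[
\E\langle\bar\nu(\cdot\mid X_{t_j},D),\widehat\ell(X_{t_j},\cdot)\rangle-\Delta_j .
\]
The indices $t_i$ are non-random. So, given $P$, the study now consists of $N$ i.i.d.\ units from $P$ and is independent of $(D,X_{t_j})$. The expectation above is therefore $\mathcal R$. Averaging over the order gives $\alpha\ge\mathcal R-3\eps/4$, which is eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Procedures valid under i.i.d.\ sampling}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A \emph{block} is one study together with one representative participant. The training data are the $J$ studies and $m=\lceil\eps^{-2}n\log q\rceil$ blocks. The training size is at most $(J+m)n+\kappa m\le C_0\kappa\eps^{-2}n^2\log q$.

Let $D_i$ consist of the $J$ studies, with their procedure randomness, and the first $i$ blocks. For a new record, put $h_i=H(SY\mid W,S,SX,SA,D_i)$. This sequence is non-increasing and lies in $[0,\bar\omega\log q]$. Choose $D=D_i$, with $i<m$, such that $h_i-h_{i+1}\le\bar\omega\log q/m$.

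We compare two laws for $(D,O_1,\dots,O_N,X_{N+1})$. Under the first, the $N+1$ units are drawn from $P$. Under the second, they are i.i.d.\ given $(P,D)$, with covariates drawn from $P$ and potential outcomes drawn from $\bar\nu(\cdot\mid X,D)$. The expectation of $\langle\bar\nu(\cdot\mid X_{N+1},D),\widehat\ell(X_{N+1},\cdot)\rangle$ is $\mathcal R$ under the first law. Under the second it is at most $\alpha$, by i.i.d.\ validity.

Let $Z$ collect $D$, $X_{N+1}$ and all parts of the $N$ records other than the outcomes. The two laws give $Z$ the same distribution. Under the second law, the participants' outcomes are independent given $Z$, with laws $\bar\rho^{A_j}(\cdot\mid X_j,D)$. Since the design does not depend on $P$, the law $\bar\rho^{a}(\cdot\mid X,D)$ is also that of $Y$ given $(X,S=1,A=a,D)$ under the first law. The Kullback--Leibler divergence of the first law from the second is therefore
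\[
\sum_{j=1}^N\big[h_i-H\{S_jY_j\mid Z,(S_lY_l)_{l<j}\}\big],
\]
with entropies computed under the first law.

In the $j$th conditional entropy, the variables other than $D$ and those of unit $j$ are distributed as a function of one further block. That entropy is thus at least $h_{i+1}$. The divergence is at most $N(h_i-h_{i+1})\le n\log q/m\le\eps^2$. Pinsker's inequality gives $\mathcal R\le\alpha+\eps/\sqrt2$, which implies eq.~\eqref{eq:goal}.
\end{proof}

\section{Proof of the Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: construction.} Write $q=2^B$, and let
\[
G=\Big\lfloor\min\Big\{\frac{\alpha N}{8},\ \frac{\alpha^2n^2}{3200\log(1/\alpha)}\Big\}\Big\rfloor .
\]
Take $n_\alpha\ge400\alpha^{-1}\log(1/\alpha)$, and large enough that $G\ge1$. Let $\mathcal X=\{1,\dots,G\}\times\{1,\dots,B\}$, and call the two coordinates the \emph{group} and the \emph{role}. Then $|\mathcal X|\ge c_\alpha\min(N,n^2)\log q$ for some $c_\alpha>0$.

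The outcome of a unit with role $l$ encodes a \emph{main bit} $b$ and one \emph{tag bit} $s_{l'}$ for each role $l'\ne l$. Its numerical value is $(1-\eta)b+\eta z$, where $z\in[0,1)$ is the binary fraction formed by the $B-1$ tags. Two outcomes differ by at most $\eta$ if their main bits agree, and by at least $1-2\eta$ otherwise. For $B=1$ there are no tags, and $\eta=0$ is allowed.

Consider two observations from the same group, with roles $l,l'$, main bits $b,b'$ and tags $s,s'$. Call them \emph{consistent} if
\[
b=b'\quad\text{when }l=l',\qquad\qquad s_{l'}+s'_l\equiv bb'\pmod2\quad\text{when }l\ne l'.
\]
The procedure reports $[-\eta,\eta]$ if every two participants from the same group are consistent, and $[-1,1]$ otherwise.

Let $\mathcal F$ be the set of maps $f:\mathcal X\to\mathcal Y$ whose values are pairwise consistent within groups. It contains the zero map. Under $P_f$, let $X$ be uniform and $Y^0=Y^1=f(X)$. Put $\mathcal P_0=\{P_f:f\in\mathcal F\}$. Under each of these laws, the procedure always reports $[-\eta,\eta]$.

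\textbf{Step 2: cohort validity.} Call a unit a \emph{responder} if its two potential outcomes have different main bits. Two participating responders from the same group are inconsistent with probability at least $1/4$. To see this, note that $(b,b')$ runs through $\{0,1\}^2$ as their treatments run through the four possibilities. For equal roles, the claim follows at once. For different roles, add the four constraints modulo $2$. Each tag appears twice on the left, giving $0$, while the right-hand sides sum to $1$. So at least one constraint fails.

Fix any population of $N+1$ units, listed in random order. If at most a fraction $\alpha$ are responders, the miscoverage is at most $\alpha$. Otherwise, for every order, the first $N$ units include $d=\lfloor\alpha N\rfloor$ responders, and $d\ge\alpha N/2\ge4G$. It suffices to show that all participants are then consistent with probability at most $\alpha$.

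Let $w=\lfloor\min\{d/(2G),\,2/\omega\}\rfloor$, so that $w\ge2$. Divide the $d$ responders into disjoint cells of $w$ units from a single group, discarding remainders. There are at least $(d-wG)/w\ge d/(2w)$ cells.

Split a cell into two parts, each of size at least $w/3$. Since $w\omega\le2$, each part contains a participant with probability at least $1-e^{-w\omega/3}\ge w\omega/5$. Each cell therefore shows an inconsistency with probability at least $(w\omega)^2/100$, independently of the other cells. We have $w\ge\min\{d/(4G),1/\omega\}$ and $d\omega\ge\alpha n/2$. The probability of no inconsistency is thus at most
\[
\exp\Big(-\frac{dw\omega^2}{200}\Big)\le\exp\Big[-\min\Big\{\frac{\alpha^2n^2}{3200\,G},\ \frac{\alpha n}{400}\Big\}\Big]\le\alpha .
\]
This proves~(a).

\textbf{Step 3: certified rules.} For $x=(g,l)$ and $f\in\mathcal F$, define $f^x$ by changing $f$ only at $x$. Flip the main bit, and add to each tag $s_{l'}$, modulo $2$, the main bit of $f(g,l')$. The map $f\mapsto f^x$ is an involution of $\mathcal F$, and $|f^x(x)-f(x)|\ge1-2\eta$.

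Let $f$ be uniform on $\mathcal F$, and let $\mathcal E$ be the event that no training participant has the new unit's covariate value $X$. Then $\Pp(\mathcal E^c)\le n_{\rm tr}/|\mathcal X|$. Given $X=x$, the law of the training data restricted to $\mathcal E$ is the same under $f$ and $f^x$. Hence $\E\{\I_{\mathcal E}\,u_1(X,f(X))\}=\E\{\I_{\mathcal E}\,u_1(X,f^X(X))\}$. Since the scores are non-negative, eq.~\eqref{eq:cert} gives
\begin{align*}
\alpha'&\ge\E\big[\I_{\mathcal E}\{u_0(X,f(X))+u_1(X,f^X(X))\}\big]\\
&\ge\Pp\{\mathcal E,\ f^X(X)-f(X)\notin C(X_\tau)\}\\
&\ge\Pp\{C(X_\tau)\subset(-1+2\eta,1-2\eta)\}-n_{\rm tr}/|\mathcal X| .
\end{align*}
The bound in~(b) holds on average over $f$, and so for some $f$.
\end{proof}

\section{Proofs of the Corollaries and the Example}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Index the new unit by $r+1$, and give it an independent fair coin $A_{r+1}$. The variables $z_i=u_{A_i}(X_i,Y_i^{A_i})$, for $i\le r+1$, are exchangeable and lie in $[0,1]$. By eqs.~\eqref{eq:cert} and~\eqref{eq:lambda}, with $0/0=0$, the miscoverage is at most
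\[
\E\,\frac{u_0(X_{r+1},Y_{r+1}^0)+u_1(X_{r+1},Y_{r+1}^1)}{\widehat\lambda}
=\E\,\frac{2z_{r+1}}{\widehat\lambda}
\le\alpha(r+1)\,\E\,\frac{z_{r+1}}{\sum_{i\le r+1}z_i}\le\alpha .
\]

For the second claim, let $\eps=\alpha\gamma/5$ and $r=\lceil\eps^{-2}\rceil$. Run the learner of Theorem~\ref{thm:main} on $r$ independent training sets. Average the scores, and let $C$ be one of the $rJ$ resulting copies of $\widehat C$, chosen at random. Then eq.~\eqref{eq:cert} holds, and $C$ has the law of $\widehat C$.

The conditional mean of $2z_1$ given the training data is an average of $r$ i.i.d.\ variables in $[0,2]$. It has mean at most $\alpha+\eps$ and variance at most $1/r$. Given the training data, $r^{-1}\sum_{i\le r}2z_i$ has variance at most $1/r$. Therefore
\[
\E(\alpha\widehat\lambda-\alpha)_+\le\eps+2r^{-1/2}+2/r\le5\eps .
\]
The probability that $\widetilde C\ne C$ is at most $\E(1-1/\widehat\lambda)_+\le\E(\widehat\lambda-1)_+\le\gamma$. The expected enrollment is at most $r(n_{\rm tr}+\kappa)$, with $n_{\rm tr}$ as in Theorem~\ref{thm:main}.
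\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Take the family and procedure of Theorem~\ref{thm:lower} for $q=2$, $\eta=0$, $n=n_0$ and $N=n_0^2$. Under i.i.d.\ sampling, that procedure sees a $\mathrm{Binomial}(n_0^2,1/n_0)$ number of i.i.d.\ participants. Given $2n_0$ patients, draw such a number and apply the procedure to that many of them. If the number exceeds $2n_0$, report $[-1,1]$. This set is i.i.d.-valid, and the exceptional event has probability at most $1/n_0$ by Chebyshev's inequality.

Now take any cohort-valid set based on $N'$ patients. Theorem~\ref{thm:main}(a), with $\eps=\gamma/2$, gives a rule with the same law that is certified at level $\alpha+\gamma/2$ and has training size at most $C_\gamma N'$. By Theorem~\ref{thm:lower}(b), whose proof does not depend on the selection probability used in training, it equals $\{0\}$ with probability at most $\alpha+\gamma/2+C_\gamma N'/(c_\alpha n_0^2\log2)$ under some law in the family. This is at most $\alpha+\gamma$ when $N'\le c_{\alpha,\gamma}n_0^2$.
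\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:naive}]
(a) Let $\zeta$ be an independent uniform variable on $[0,1]$, and let $E_a(x)=\{y:u_a(x,y)\le\zeta/2\}$. Then $\Pp\{Y^a\notin E_a(X)\}\le2\,\E u_a(X,Y^a)$. If $\delta\in E_1(x)-E_0(x)$, the fraction of the $J$ sets that miss $\delta$ at $x_\tau$ is at most $\zeta$. The probability of this last event, averaged over the training data and $X$, is $\Pp\{\delta\in\widehat C(X_\tau)\}$.

(b) Let $E_a(x)=\{y:u_a(x,y)\le1/8\}$. If both sets are non-empty, let $I_a(x)$ be the convex hull of $E_a(x)$. Otherwise let both intervals be empty. Markov's inequality gives the coverage claim. In the non-empty case, each of the points $\max E_1-\min E_0$ and $\min E_1-\max E_0$ is missed by at most a quarter of the $J$ intervals. At least half of the intervals therefore contain both points, and the distance between the points is $|I_0(x)|+|I_1(x)|$. Taking expectations gives the length bound.
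\end{proof}

\begin{proof}[Proof of the claim in the Example]
Fix $\eps$, and take the scores from Theorem~\ref{thm:main}(a). They use $O(N)$ participants on average. Let $X'$ be the projection of the new covariate $X$ onto the span of the participants' covariates. Condition on the training data, on $X$, and on $\vartheta^\top X_i$ for all participants. Then $\vartheta^\top X$ is normal with mean $\vartheta^\top X'=O_P(N^{1/2})$ and variance $\|X-X'\|^2=p\{1+o_P(1)\}$. The conditional law of each potential outcome thus tends in probability to that of a fair coin. The scores are bounded, so
\begin{align*}
\alpha+\eps&\ge\tfrac12\E\{u_0(X,0)+u_1(X,1)+u_0(X,1)+u_1(X,0)\}-o(1)\\
&\ge\tfrac12\E\{\bar\ell(X,0,1)+\bar\ell(X,1,0)\}-o(1).
\end{align*}
The last expectation equals $\Pp\{1\notin\widehat C(X_\tau)\}+\Pp\{-1\notin\widehat C(X_\tau)\}$. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

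\begin{proof}[Proof of Corollary~\ref{cor:dual}]
For exchangeable units, $\E g(V_{N+1})=\E\{N^{-1}\sum_{i\le N}g(V_i)\}\le\E\widehat\theta+\delta$. Hence $\widehat\ell=(1+g-\widehat\theta)/2$ is cohort-valid at level $(1+\delta)/2$. Apply Theorem~\ref{thm:main}, and let $\bar\theta$ be the average of $\widehat\theta$ over the $J$ studies. The functions $v_0=2u_0-1+\bar\theta$ and $v_1=2u_1$ have the stated properties.
\end{proof}

\end{document}
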